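\documentclass[reqno,10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assump}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bi}{\boldsymbol{i}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\erfc}{erfc}

\title{Weak detection in the spiked Wigner model\\ with limited communication or memory}
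\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study weak detection of a rank-one spike in an $N\times N$ Wigner matrix whose entries on and above the diagonal are divided among several machines or read as a stream. The spike is Rademacher, the noise has a known regular symmetric density, and the signal-to-noise ratio is below the threshold for reliable detection. For every partition of the entries, we prove that an interactive protocol with $o(N^2)$ bits cannot tell whether the machines observe one common spike or independent spikes. This gives an explicit lower bound on the sum of the Type-I and Type-II errors, which is attained when each machine announces one number of $O(\log N)$ bits. An algorithm that reads the entries in a fixed order, with passes times memory $o(N^2)$, does no better than a sum of functions of single entries. For GOE noise its optimal limiting error tends to $0.665\cdots$ as the signal-to-noise ratio increases to the threshold, while that of the test of Chung and Lee tends to $0$. The main step is a coupling which shows that signed counts of the cycles shared between machines are asymptotically independent of the conversation.
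\end{abstract}

\section{Introduction}\label{sec:intro}

Large data matrices are often stored in pieces, or scanned by a device that cannot hold them. This is a small obstacle for principal component analysis (PCA), since the power method passes around only a few vectors. We ask whether the same is true of the tests that find evidence of a signal too weak for PCA.

The standard model for this question is the spiked Wigner matrix
\begin{equation}\label{eq:model}
M=\sqrt{\lambda}\,\bx\bx^T+H,
\end{equation}
where $\bx\in\R^N$ is a unit vector, $H$ is a Wigner matrix, and $\lambda$ is the signal-to-noise ratio (SNR). One tests $\lambda=0$ against $\lambda=\omega$. For $\omega>1$ an eigenvalue leaves the bulk and the hypotheses can be separated with vanishing error \cite{BBP,FP}. Perry, Wein, Bandeira, and Moitra \cite{PWBM} showed that an entrywise transformation moves this threshold to $1/F$, where $F\ge1$ is the Fisher information of the noise.

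Below the threshold one can still beat a random guess, which is called weak detection. El Alaoui, Krzakala, and Jordan \cite{EKJ} found the limiting error of the likelihood ratio (LR) test for Gaussian noise. Chung and Lee \cite{CL} attained it with a linear spectral statistic (LSS), built from $\Tr M$, $\Tr M^2$, and $\log\det((1+\omega)I-\sqrt\omega M)$. When $H$ is drawn from the Gaussian Orthogonal Ensemble (GOE), the sum of the two errors of their test tends to
\begin{equation}\label{eq:CL}
\erfc\Big(\frac14\sqrt{-\log(1-\omega)}\Big).
\end{equation}
They also combined the test with the entrywise transformation. Earlier, Banerjee and Ma \cite{BM} had used signed cycles and LSS in the stochastic block model. For non-Gaussian noise, the limit of the LR was found by Chung, Lee, and Lee \cite{CLL} and by Choo, Han, and Lee \cite{CHL1}, and the latter authors \cite{CHL2} attained the optimal error in time $O(N^3)$. Moitra and Wein \cite{MW} and Nagda and Wein \cite{NW} showed, under hardness conjectures, that polynomial-time tests cannot improve on \eqref{eq:CL} even for priors under which the LR test can.

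These results largely settle the error and the running time, but the tests work with the whole matrix at once. Lower bounds on communication and memory are known for related problems: planted cliques and sparse signals \cite{RWYZ,GHPS}, tensor PCA from many samples \cite{DH}, and cycle counting in sparse graphs \cite{AKSY}. The bounds for planted cliques deteriorate as the planted object grows, and give nothing for one that is spread over all coordinates. For the model \eqref{eq:model} there are lower bounds on the number of matrix--vector products needed to find a supercritical spike \cite{SER}. We know of no earlier bound on the communication or memory needed for optimal weak detection.

In this paper, we prove that the test of Chung and Lee cannot be made economical in either resource, and we compute exactly what is lost by economizing. For a Rademacher spike, noise satisfying Assumption \ref{assump}, and $\omega F<1$, our results are as follows:
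\begin{itemize}
\item Indistinguishability: However the entries on and above the diagonal are partitioned among machines, a protocol with $o(N^2)$ bits cannot distinguish a common spike from independent spikes, one for each machine. There is no limit on the number of rounds or on local computation.
\item Optimal error: For $K=o(N^2/\log N)$ machines, the least error of such protocols is an explicit function of the spectra of the graphs that record who holds which entries. One message of $O(\log N)$ bits from each machine attains it. With $O(N^2)$ bits one comes within any $\epsilon>0$ of the LR test.
\item Limited memory: An algorithm that makes $p$ passes in a fixed order with $s$ bits of memory, where $ps=o(N^2)$, does no better than one pass with $O(\log N)$ bits. For GOE noise, $-\log(1-\omega)$ in \eqref{eq:CL} is replaced by the first two terms $\omega+\omega^2/2$ of its Taylor series.
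\end{itemize}
For $\omega F>1$, in contrast, the power method has vanishing error with $ps=O(N\log^2N)$. Thus the optimal limiting error, which is continuous at the threshold for unrestricted tests, has a jump there under the constraint $ps=o(N^2)$.

The main mathematical step is a decoupling theorem. The log LR is approximately a weighted count of cycles, as in the work of Aizenman, Lebowitz, and Ruelle \cite{ALR}. We construct a copy of the noise that is exactly independent of the conversation, but on which the cycles shared between machines have almost the same total weight. The closest earlier result is the Gap-Hamming lower bound of Chakrabarti and Regev \cite{CR}, which concerns the inner product of two vectors with independent coordinates; see also \cite{Vidick,Sherstov,HLPS}. From \cite{CR,Vidick,Sherstov} we take the idea that an inner product must keep fluctuating on a large rectangle. Here we need asymptotic independence, and we need it for polynomials of every degree. We obtain it from Marton's coupling \cite{Marton}, a second moment identity, and the color-coding device of Alon, Yuster, and Zwick \cite{AYZ}.

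Section \ref{sec:prelim} defines the model and the protocols. Section \ref{sec:main} states the results on communication and describes the optimal test. Section \ref{sec:memory} treats limited memory, and Section \ref{sec:examples} gives examples. Section \ref{sec:decouple} contains the decoupling theorem and its consequences, including a conditional central limit theorem (CLT) for LSS. Section \ref{sec:conclusion} lists open questions. The expansion of the LR is proved in Appendix \ref{app}.

\subsubsection*{Notational remarks}
Limits are taken as $N\to\infty$, with $\omega$ and the noise densities fixed. Partitions, protocols, and the number of machines may depend on $N$ arbitrarily. Expectations refer to the null model unless stated otherwise. We write $\|\cdot\|$ and $\|\cdot\|_{\mathrm F}$ for the operator and Frobenius norms, and $\|X\|_{L^r}=(\E|X|^r)^{1/r}$, where $|\cdot|$ is the Euclidean norm. The letter $\zeta$ denotes a standard Gaussian variable, and $C$ denotes constants independent of $N$. For quantities that also depend on a cutoff $D$, we write $X\approx X'$ if
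\[
\lim_{D\to\infty}\limsup_{N\to\infty}\E\min(1,|X-X'|)=0 .
\]

\section{Preliminaries}\label{sec:prelim}

\begin{defn}[Wigner matrix]\label{defn:Wigner}
A real symmetric $N\times N$ matrix $H$ is a Wigner matrix if its entries on and above the diagonal are independent, the variables $\sqrt N H_{ij}$ $(i<j)$ have a common law, and so do the variables $\sqrt{N/w_2}\,H_{ii}$, where $w_2>0$ is a constant. Both laws are independent of $N$ and have mean $0$, variance $1$, and finite moments of all orders.
\end{defn}

For the testing problem we use the regularity conditions of \cite{CL}.

\begin{assump}\label{assump}
The two laws have smooth, positive, even densities $g$ and $g_d$. The functions $h=-g'/g$ and $h_d=-g_d'/g_d$, and each of their derivatives, grow at most polynomially.
\end{assump}

Let $\p_0$ be the law of $M$ under $\bH_0:\lambda=0$. Let $\p_1$ be its law under $\bH_1:\lambda=\omega>0$, where the spike is Rademacher, that is, uniform on $\{\pm N^{-1/2}\}^N$ and independent of $H$. The error of a test is
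\[
\err=\p_0(\text{reject }\bH_0)+\p_1(\text{accept }\bH_0).
\]
We normalize the data by $Y_{ij}=\sqrt NM_{ij}$ for $i<j$ and $Y_{ii}=\sqrt{N/w_2}\,M_{ii}$. The set of positions is $\cI=\{(i,j):i\le j\}$, and $n=|\cI|$. Put
\[
F=\int\frac{(g')^2}{g},\qquad F_d=\int\frac{(g_d')^2}{g_d},\qquad G=\int\frac{(g'')^2}{g},\qquad \beta=\omega F .
\]
For $\beta<1$, the error of the LR test tends to $\erfc(\sqrt{V_*/8})$ \cite{CLL,CHL1}, where
\begin{equation}\label{eq:V0}
V_*=V_0+\frac12\Psi(\beta),\qquad V_0=\frac{\omega F_d}{w_2}+\frac{\omega^2G}{8},\qquad \Psi(u)=\sum_{k\ge3}\frac{u^k}{k}.
\end{equation}

\begin{defn}[Protocol]\label{defn:protocol}
Let $\cE=(E_1,\dots,E_K)$ be a partition of $\cI$. Machine $a$ observes $Y_{E_a}=(Y_e)_{e\in E_a}$. The machines write bits on a common board. The contents of the board determine who writes next, or that the protocol ends, and each bit is a measurable function of the board and of the writer's entries. The final contents form the transcript $\Pi$, and the decision is a function of $\Pi$. The protocol uses $B$ bits if $\Pi$ always has length at most $B$. In a randomized protocol, all these rules may depend on a shared seed independent of the data. The seed is included in $\Pi$ at no cost.
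\end{defn}

For a deterministic protocol there are at most $2^B$ transcripts. Each event $\{\Pi=\pi\}$ is a rectangle $\bigcap_a\{Y_{E_a}\in\Omega_{a,\pi}\}$, since every bit of $\pi$ constrains only the entries of its writer.

\section{Main Results}\label{sec:main}

We compare $\p_1$ with a model in which the machines have nothing in common. Let $\bx_1,\dots,\bx_K$ be independent Rademacher spikes. Denote by $\p_\cE$ the law of the matrix whose entries in $E_a$ are those of $\sqrt\omega\,\bx_a\bx_a^T+H$, for each $a$.

\begin{thm}\label{thm:main}
Suppose that Assumption \ref{assump} holds and $\omega F<1$. For any partition $\cE$ and any randomized protocol with $o(N^2)$ bits, the total variation distance between the laws of $\Pi$ under $\p_1$ and under $\p_\cE$ tends to $0$.
\end{thm}

Theorem \ref{thm:main} is proved in Section \ref{sec:proof_main}. Under both $\p_0$ and $\p_\cE$ the machines are independent, so the best test between these two laws adds up the local log LRs. We now describe a convenient approximation of this sum.

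For $k\ge3$, a $k$-cycle is a subgraph of the complete graph on $\{1,\dots,N\}$ that is a simple cycle of length $k$. We also call a diagonal position a $1$-cycle and an off-diagonal position a $2$-cycle. In all cases a cycle $\gamma$ of length $|\gamma|=k$ has $k$ vertices. With $\delta=\sqrt{\omega/N}$, the weight of an off-diagonal edge $e$ is
\begin{equation}\label{eq:te}
t_e=\frac{g(Y_e-\delta)-g(Y_e+\delta)}{g(Y_e-\delta)+g(Y_e+\delta)},
\end{equation}
which is close to $\delta h(Y_e)$. The weight of a cycle is
\begin{equation}\label{eq:weights}
t(\gamma)=\begin{cases}
\delta\, h_d(Y_{ii})/\sqrt{w_2} &\text{if $\gamma$ is the $1$-cycle at $i$},\\
\delta^2 g''(Y_e)/(2g(Y_e)) &\text{if $\gamma$ is the $2$-cycle at $e$},\\
\prod_{e\in\gamma}t_e &\text{if }|\gamma|\ge3 .
\end{cases}
\end{equation}
A cycle is \emph{local} if one machine holds all of its positions. For $D\ge2$, our test statistic and its null variance are
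\[
S_{\cE,D}=\sum_{\gamma\text{ local},\ |\gamma|\le D}t(\gamma),\qquad v_{\cE,D}=\E S_{\cE,D}^2 .
\]
The test is given in Algorithm \ref{alg}. To state its error, let $A_a$ be the $N\times N$ adjacency matrix of the graph formed by the off-diagonal positions in $E_a$, and set
\begin{equation}\label{eq:VE}
V(\cE)=V_0+\frac12\sum_{a=1}^K\Tr\Psi\Big(\frac{\beta A_a}{N}\Big)
=V_0+\sum_{k\ge3}\frac{\beta^k}{2k}\sum_{a=1}^K\frac{\Tr A_a^k}{N^k}.
\end{equation}
The inner sum lies in $[0,1]$, because a closed walk is counted for at most one $a$. Hence $V_0\le V(\cE)\le V_*$.

\begin{algorithm}[tb]
\caption{Distributed hypothesis test}\label{alg}
\KwData{entries $Y_{E_a}$ at machine $a$, parameters $\omega,w_2,D$, densities $g,g_d$}
Machine $a$ computes the total weight $S_a$ of its cycles of length at most $D$\;
Machine $a$ writes the point $\widehat S_a$ of $N^{-3}\mathbb Z\cap[-N,N]$ nearest to $S_a$\;
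\uIf{$\sum_a\widehat S_a\le v_{\cE,D}/2$}{{\bf Accept} $\bH_0$\;}
\Else{{\bf Reject} $\bH_0$\;}
\end{algorithm}

\begin{thm}\label{thm:error}
Suppose that Assumption \ref{assump} holds and $\omega F<1$, and let $\cE$ be any partition.
\begin{enumerate}
\item[(i)] Every randomized protocol with $o(N^2)$ bits has
\[
\err\ge\erfc\big(\sqrt{V(\cE)/8}\big)-o(1).
\]
\item[(ii)] Algorithm \ref{alg} uses $O(K\log N)$ bits. If $D\to\infty$ slowly enough, its error is $\erfc(\sqrt{V(\cE)/8})+o(1)$.
\item[(iii)] For every $\epsilon>0$, there is a protocol with $O(N^2)$ bits and $\err\le\erfc(\sqrt{V_*/8})+\epsilon+o(1)$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $L=\dd\p_1/\dd\p_0$ and $L_\cE=\dd\p_\cE/\dd\p_0$. Write $S_D$ and $v_D$ for $S_{\cE,D}$ and $v_{\cE,D}$ when there is only one machine. Lemma \ref{lem:CLT} shows that sums of cycle weights are jointly asymptotically Gaussian, and Lemma \ref{lem:LR} shows that
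\begin{equation}\label{eq:LR}
L_\cE\approx e^{S_{\cE,D}-v_{\cE,D}/2},\qquad L\approx e^{S_D-v_D/2},\qquad v_{\cE,D}\approx V(\cE),\qquad v_D\approx V_* .
\end{equation}

(i) By Theorem \ref{thm:main} and the Neyman--Pearson lemma, $\err\ge\E\min(1,L_\cE)-o(1)$. Along any subsequence on which $V(\cE)\to V$, the right side tends to
\[
\E\min\big(1,e^{\sqrt V\zeta-V/2}\big)=2\p(\zeta>\sqrt V/2)=\erfc(\sqrt{V/8}).
\]

(ii) Fix $D$ and pass to a subsequence on which $v_{\cE,D}\to v\ge V_0>0$. Under $\p_0$, the pair $(S_{\cE,D},\log L)$ converges to a Gaussian vector with means $(0,-V_*/2)$, variances $(v,V_*)$, and covariance $v$. The limit of $L$ has mean $1$, so $L$ is uniformly integrable. By Le Cam's third lemma, $S_{\cE,D}$ converges to $\cN(v,v)$ under $\p_1$. Since $\sum_a\E S_a^2=O(1)$, with probability tending to $1$ under $\p_0$, and hence under $\p_1$, all $|S_a|\le N$. On this event rounding changes the sum by at most $1/N$. The error is therefore $\erfc(\sqrt{v_{\cE,D}/8})+o(1)$, and a diagonal choice of $D$ proves the claim.

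(iii) Fix a large $D$. Approximate $h$, $g''/g$ in $L^2(g)$ and $h_d$ in $L^2(g_d)$, to accuracy $\eta$, by centered functions with finitely many values. The machines write these values for all entries, using $O(N^2)$ bits. Use them, with $\delta h(Y_e)$ in place of $t_e$, to form approximate weights $\widehat t(\gamma)$. The differences $t(\gamma)-\widehat t(\gamma)$ are orthogonal, so by \eqref{eq:t_expand} their sum over $|\gamma|\le D$ has $L^2$ norm at most $C_D\eta+o(1)$. The limit of $S_D$ has no atoms and $L$ is uniformly integrable. For small $\eta$, the resulting test thus agrees with the one-machine test in (ii) with probability as close to $1$ as we wish, under both hypotheses.
\end{proof}

\begin{rem}\label{rem:prior}
Since $g$ is even, the weights \eqref{eq:weights} do not change under $Y_{ij}\mapsto\sigma_i\sigma_jY_{ij}$ with $\sigma_i=\pm1$. Hence Algorithm \ref{alg} has the same error for every $\bx\in\{\pm N^{-1/2}\}^N$.

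For GOE noise, Theorems \ref{thm:main} and \ref{thm:error} also hold when the spike under $\p_1$ is uniform on the sphere. Indeed, the inner product in $L^2(\p_0)$ of the LRs of two priors is $\E\exp(\omega N\langle\bx,\bx'\rangle^2/2)$, with $\bx,\bx'$ drawn independently from them. If each prior is Rademacher or spherical, the even moments of $\sqrt N\langle\bx,\bx'\rangle$ are bounded by those of $\zeta$ and converge to them. All these inner products therefore tend to $(1-\omega)^{-1/2}$, and the two LRs differ by $o(1)$ in $L^2$.
\end{rem}

\section{Test with Limited Memory}\label{sec:memory}

\begin{defn}[Streaming algorithm]
Fix an ordering of $\cI$. An algorithm with $p$ passes and $s$ bits reads the list $(Y_e)_{e\in\cI}$ in this order $p$ times, and keeps a state in $\{0,1\}^s$. After each entry, the new state is a measurable function of the old state, the entry, the time, and a random seed independent of the data. The output is a function of the final state and the seed.
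\end{defn}

\begin{thm}\label{thm:memory}
Suppose that Assumption \ref{assump} holds and $\omega F<1$. For any ordering, every streaming algorithm with $ps=o(N^2)$ has
\[
\err\ge\erfc\Big(\frac14\sqrt{\frac{2\omega F_d}{w_2}+\frac{\omega^2G}{4}}\Big)-o(1).
\]
This bound is attained with one pass and $O(\log N)$ bits.
\end{thm}

\begin{proof}
We use the reduction of Alon, Matias, and Szegedy \cite{AMS}. Fix $K\ge2$ and cut the list into $K$ consecutive blocks of size at most $\lceil n/K\rceil$, one for each machine. The machines simulate the algorithm by writing its state at the end of each block, which takes $Kps=o(N^2)$ bits. The adjacency matrix of a graph with $m$ edges satisfies
\begin{equation}\label{eq:count}
\Tr A^k\le(\Tr A^2)^{k/2}=(2m)^{k/2}\qquad(k\ge2).
\end{equation}
For large $N$ and all $k\ge3$, this gives $\sum_aN^{-k}\Tr A_a^k\le K(2/K)^{3/2}$. Thus $V(\cE)\le V_0+CK^{-1/2}$. We apply Theorem \ref{thm:error}(i) and then let $K\to\infty$ to get the lower bound $\erfc(\sqrt{V_0/8})$, which is the stated expression.

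For the upper bound, use Algorithm \ref{alg} with one entry for each machine, so that $V(\cE)=V_0$. The running sum of the $\widehat S_a$ fits in $O(\log N)$ bits.
\end{proof}

The test in Theorem \ref{thm:error}(iii) runs in one pass with $O(N^2)$ bits, so the order $N^2$ in Theorem \ref{thm:memory} is sharp. For comparison, we record a standard consequence of the power method above the threshold.

\begin{prop}\label{prop:super}
Suppose that Assumption \ref{assump} holds and $\omega F>1$. Then error $o(1)$ is achieved by a streaming algorithm with $O(\log N)$ passes and $O(N\log N)$ bits, and by a protocol with $O(KN\log^2N)$ bits.
\end{prop}

\begin{proof}
Let $\widetilde M$ be the symmetric matrix with entries $h(Y_{ij})/\sqrt{FN}$ off the diagonal and $0$ on it. In probability, $\|\widetilde M\|\to2$ under $\p_0$, while $\|\widetilde M\|\to\sqrt\beta+1/\sqrt\beta>2$ under $\p_1$ \cite[Section 4]{PWBM}. Choose $\rho$ strictly between the two limits, and take a standard Gaussian vector $z$ from the seed. With probability $1-o(1)$, $|z|\le N$ and the component of $z$ along a leading eigenvector has size at least $1/N$. If $p=\lceil C\log N\rceil$ with $C$ large, then with probability $1-o(1)$ the norm $|(\widetilde M/\rho)^pz|$ is at most $1/N$ under $\p_0$ and at least $N$ under $\p_1$.

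A multiplication by $\widetilde M$ takes one pass, or one vector from each machine. When $\|\widetilde M\|\le C$, all partial sums and the amplification of rounding errors are bounded by a fixed power of $N$. Hence $O(\log N)$ bits for each coordinate suffice.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Gaussian noise}
For the GOE, $F=F_d=1$ and $w_2=G=2$, so $V_0=\omega/2+\omega^2/4$. The limiting error in Theorem \ref{thm:memory} is
\[
\erfc\Big(\frac14\sqrt{\omega+\frac{\omega^2}2}\Big).
\]
It decreases to $0.665\cdots$ as $\omega\uparrow1$, and by Proposition \ref{prop:super} the optimal error is $0$ for $\omega>1$. Up to $o(1)$, the optimal statistic is $\frac{\sqrt\omega}{2}\Tr M+\frac\omega4(\Tr M^2-N-1)$. Its law is the same for every unit vector $\bx$, so this is also the minimax error over all spikes. Thus the part of the statistic of \cite{CL} that goes beyond $\Tr M$ and $\Tr M^2$ has no substitute when $ps=o(N^2)$.

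Suppose next that each entry is assigned independently and uniformly to one of $K$ machines, with $K$ fixed. Then $N^{-k}\Tr A_a^k\to K^{-k}$ in probability for $k\ge3$, and $V(\cE)\to V_0+\frac K2\Psi(\omega/K)$. Already for $K=2$, the optimal error with $o(N^2)$ bits tends to $0.651\cdots$ as $\omega\uparrow1$.

A careful allocation does not remove the jump. If no machine holds more than a fraction $\alpha<1$ of the off-diagonal entries, then \eqref{eq:count} gives $\sum_aN^{-k}\Tr A_a^k\le\alpha^{k/2-1}$. Hence $V(\cE)\le V_0+\Psi(\omega\sqrt\alpha)/(2\alpha)$, which stays bounded as $\omega\uparrow1$.

\subsection{Non-Gaussian noise}
The example in \cite{CL} has $g(y)=g_d(y)=1/(2\cosh(\pi y/2))$ and $w_2=1$. Here $F=F_d=\pi^2/8$ and $G=2F^2$. With $\beta=\pi^2\omega/8<1$, the limiting errors of the transformed test of \cite{CL} and of the best algorithm with $ps=o(N^2)$ are, respectively,
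\[
\erfc\Big(\frac14\sqrt{-\log(1-\beta)+\beta}\Big)\qquad\text{and}\qquad\erfc\Big(\frac14\sqrt{2\beta+\frac{\beta^2}{2}}\Big).
\]
As $\beta\uparrow1$, the first tends to $0$ and the second to $0.576\cdots$.

\section{Decoupling and a Conditional Central Limit Theorem}\label{sec:decouple}

The two theorems of this section concern the null model and need no density. In the first, $t_e$ may be any function of $Y_e$, the same for all off-diagonal $e$, such that
\begin{equation}\label{eq:moments}
\E t_e=0,\qquad N\E t_e^2\to\beta\in(0,\infty),\qquad \|t_e\|_{L^r}\le C_rN^{-1/2}\quad(r\ge1).
\end{equation}
These conditions hold for \eqref{eq:te}, as shown in Appendix \ref{app}, and also for $t_e=H_e$. For $k\ge3$, let
\[
R_k(Y)=\sum_{\gamma\text{ not local},\ |\gamma|=k}\ \prod_{e\in\gamma}t_e .
\]

\begin{thm}[Decoupling]\label{thm:decouple}
Assume \eqref{eq:moments}. Consider a deterministic protocol with $K$ machines and $B$ bits, run on $Y\sim\p_0$. There is a coupling of $Y$ with a copy $Y'\sim\p_0$ such that $Y'$ is independent of $\Pi=\Pi(Y)$ and, for every $k\ge3$,
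\[
\|R_k(Y)-R_k(Y')\|_{L^2}\le C_k\,K\Big(\frac{B}{N^2}\Big)^{1/16}.
\]
The constants $C_k$ do not depend on $N$, the partition, or the protocol.
\end{thm}

We prove Theorem \ref{thm:decouple} in Section \ref{sec:proof_decouple}. It also shows that a streaming algorithm cannot estimate an LSS, apart from its linear and quadratic terms. For a real function $f$ analytic near $[-2,2]$, let $\tau_k(f)=\frac1\pi\int_0^\pi f(2\cos\theta)\cos k\theta\,\dd\theta$. Suppose that $\tau_1(f)=\tau_2(f)=0$. The CLT of Bai and Yao \cite[Theorem 1.1]{BY} states that, for an explicit linear functional $m_H$,
\begin{equation}\label{eq:BY}
X(f):=\Tr f(H)-N\int_{-2}^2f(y)\frac{\sqrt{4-y^2}}{2\pi}\,\dd y-m_H(f)\ \Rightarrow\ \cN(0,V_H(f)),
\end{equation}
where $V_H(f)=2\sum_{k\ge3}k\tau_k(f)^2$.

\begin{thm}[Conditional CLT]\label{thm:condCLT}
Let $H$ be any Wigner matrix as in Definition \ref{defn:Wigner}, and let $f$ be as above, with $\tau_1(f)=\tau_2(f)=0$. Let $\Xi$ be the output of a streaming algorithm with $ps=o(N^2)$, run on $H$. Then for every $u\in\R$,
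\[
\E\Big|\E\big[e^{\ii uX(f)}\,\big|\,\Xi\big]-e^{-u^2V_H(f)/2}\Big|\to0 .
\]
\end{thm}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof_main}

The total variation distance for a randomized protocol is the average of those obtained by fixing the seed. Since the sequence of protocols is arbitrary, we may assume that they are deterministic.

We first reduce the number of machines. Choose integers $J\to\infty$ so slowly that $J\le\log N$ and $J\,((B+\log^2N)/N^2)^{1/16}\to0$. Keep each part with $|E_a|\ge n/J$ as a group by itself. Pack the other parts greedily into groups of size less than $2n/J$, all but at most one of size at least $n/J$. This yields a coarser partition $\cE'$ with at most $J+1$ groups. For fixed $D$, decompose
\[
S_D=S_{\cE,D}+\Delta+R,
\]
where $R$ collects the cycles that are not local for $\cE'$, and $\Delta$ those that are local for $\cE'$ but not for $\cE$. The cycles in $\Delta$ lie within packed groups. By orthogonality and \eqref{eq:count},
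\[
\E\Delta^2\le C_D\sum_{k=3}^D(J+1)\Big(\frac{4n}{JN^2}\Big)^{k/2}\to0 .
\]
In particular $v_D=v_{\cE,D}+\E R^2+o(1)$.

Regard the protocol as one for $\cE'$, and extend it as follows. Each group writes the total weight of the $\cE$-local cycles of length at most $D$ that it holds, rounded as in Algorithm \ref{alg}. The extended transcript $\Pi^+$ has $B+O(\log^2N)$ bits. It determines $\Pi$ and a number $\widehat S$ such that $\widehat S-S_{\cE,D}\to0$ in probability. By Theorem \ref{thm:decouple} and the choice of $J$, there is a copy $Y'$ independent of $\Pi^+$ with $\|R(Y)-R(Y')\|_{L^2}\to0$. Put
\[
U=\exp\big(\widehat S-v_{\cE,D}/2\big),\qquad U'=\exp\big(R(Y')-\E R^2/2\big).
\]
Then $U$ is a function of $\Pi^+$, $U'$ is independent of $\Pi^+$, and Lemma \ref{lem:LR} gives
\[
L_\cE\approx U,\qquad L\approx UU' .
\]

All variances above are bounded, for large $N$, by a constant $\bar v$ independent of $D$. Fix $u>e^{\bar v}$ and let $\kappa=e^{\bar v}/u$. In the rest of the proof, $o(1)$ denotes a term that vanishes as $N\to\infty$ and then $D\to\infty$. A variable $e^{\sqrt v\zeta-v/2}$ with $v\le\bar v$ has mean $1$ and second moment at most $e^{\bar v}$. Lemma \ref{lem:CLT} therefore gives
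\[
\E\min(U,u)\ge1-\kappa-o(1),\qquad \E\min(U',u)\ge1-\kappa-o(1).
\]
Since $\E L_\cE=1$, the first bound implies $\E(L_\cE-u)_+\le\kappa+o(1)$. Uniformly over functions $\varphi=\varphi(\Pi)$ with values in $[0,1]$, we obtain
\begin{align*}
\E[\varphi L]&\ge\E[\varphi\min(UU',u^2)]-o(1)
\ge\E[\varphi\min(U,u)]\;\E[\min(U',u)]-o(1)\\
&\ge(1-\kappa)\,\E[\varphi\min(L_\cE,u)]-o(1)
\ge\E[\varphi L_\cE]-2\kappa-o(1).
\end{align*}
The total variation distance in question is $\sup_\varphi\E[\varphi(L_\cE-L)]$, which does not depend on $D$ or $u$. Its upper limit is at most $2\kappa$, and letting $u\to\infty$ completes the proof.\qed

\subsection{Proof of Theorem \ref{thm:condCLT}}

As before, we may fix the seed. Take $t_e=H_e$, and let $Q_k(Y)$ be the total weight of all $k$-cycles, $k\ge3$. By Lemma \ref{lem:CLT}, the moments of $Q_k$ converge to those of $\cN(0,1/(2k))$. Let $q_k$ be the monic polynomial with $q_k(2\cos\theta)=2\cos k\theta$. We first check the known relation (compare \cite{BM})
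\begin{equation}\label{eq:Cheb}
X(q_k)-2kQ_k\to0\quad\text{in probability}.
\end{equation}
The product of the entries along a closed walk of length at most $k$ is orthogonal to the weight of a $k$-cycle, unless the walk is one of the $2k$ traversals of that cycle. Thus $\E[X(q_k)Q_k]=2k\E Q_k^2\to1$. Traces of fixed powers of $H$ have bounded variance \cite[Section 2.1.7]{AGZ} and $X(q_k)$ is tight, so $X(q_k)$ is bounded in $L^2$. Hence $X(q_k)Q_k$ is uniformly integrable. By \eqref{eq:BY}, any joint subsequential limit $(X,Q)$ satisfies $\E X^2=2k$, $\E XQ=1$, and $\E Q^2=1/(2k)$. So $\E(X-2kQ)^2=0$, which proves \eqref{eq:Cheb}.

Now simulate the algorithm with a fixed number $K$ of machines, as in the proof of Theorem \ref{thm:memory}, and take $Y'$ from Theorem \ref{thm:decouple}. By \eqref{eq:count}, the local cycles contribute $O(K^{-1/2})$ to $\E Q_k^2$. Therefore
\[
\limsup_{N\to\infty}\|Q_k(Y)-Q_k(Y')\|_{L^2}\le C_kK^{-1/4}.
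\]
Let $f_D=\tau_0(f)+\sum_{k=3}^D\tau_k(f)q_k$ and $X'=\sum_{k=3}^D2k\tau_k(f)Q_k(Y')$. The variance $V_H(f-f_D)$ tends to $0$ as $D\to\infty$. Together with \eqref{eq:BY} and \eqref{eq:Cheb}, this shows that $X(f)-X'\to0$ in probability as $N$, $K$, and $D$ tend to infinity in this order. Since $X'$ is independent of $\Xi$,
\[
\E\Big|\E[e^{\ii uX(f)}\mid\Xi]-\E e^{\ii uX(f)}\Big|\le2\,\E\big|e^{\ii uX(f)}-e^{\ii uX'}\big|,
\]
and the theorem follows from \eqref{eq:BY}.\qed

\subsection{Proof of Theorem \ref{thm:decouple}}\label{sec:proof_decouple}

We construct $Y'$ by changing a small fraction of the entries of $Y$. This alone does not keep $R_k$ stable, since the changes could all push it in the same direction. The additional fact we use is that, given the transcript, different machines make their changes independently.

\begin{lem}\label{lem:coupling}
There is a coupling of $Y$ and $Y'$ with the following properties:
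\begin{enumerate}
\item[(a)] $Y'$ has the law of $Y$ and is independent of $\Pi$.
\item[(b)] Given $\Pi$, the pairs $(Y_{E_a},Y'_{E_a})$, $1\le a\le K$, are independent.
\item[(c)] $\sum_{e\in\cI}\p(Y_e\ne Y_e')\le\sqrt{nB}$.
\end{enumerate}
\end{lem}

\begin{proof}
We use Marton's inequality \cite{Marton}; see also \cite[Chapter 8]{BLM}. It states that a product probability measure $\mu$ on $\R^m$ and any probability measure $\nu$ can be coupled so that the expected number of differing coordinates is at most $\sqrt{m\,\mathrm{KL}(\nu\|\mu)/2}$.

Let $\mu_a$ be the law of $Y_{E_a}$. Given $\Pi=\pi$, the blocks $Y_{E_a}$ are independent with laws $\mu_a(\cdot\mid\Omega_{a,\pi})$. Their relative entropies with respect to $\mu_a$ are $d_a=-\log\mu_a(\Omega_{a,\pi})$, and $\sum_ad_a=-\log\p(\Pi=\pi)$. Couple each block with $Y'_{E_a}\sim\mu_a$ by Marton's inequality, independently over $a$. Then (b) holds. The conditional law of $Y'$ is $\bigotimes_a\mu_a$ for every $\pi$, which gives (a). The conditional expected number of differing entries is at most
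\[
\sum_a\sqrt{|E_a|d_a/2}\le\sqrt{-(n/2)\log\p(\Pi=\pi)} .
\]
The entropy of $\Pi$ is at most $B\log2$, so (c) follows from Jensen's inequality.
\end{proof}

The next lemma turns conditional independence into stability of an inner product.

\begin{lem}\label{lem:product}
Let $\phi,\psi$ be independent random vectors in $\R^d$ with $\E\phi\phi^T\le b_1^2I$ and $\E\psi\psi^T\le b_2^2I$. Suppose that $(\phi',\psi')$ has the law of $(\phi,\psi)$ and is independent of a finite-valued variable $\Pi$. Suppose also that $(\phi,\phi')$ and $(\psi,\psi')$ are independent given $\Pi$. Then
\[
\|\langle\phi,\psi\rangle-\langle\phi',\psi'\rangle\|_{L^2}\le b_2\|\phi-\phi'\|_{L^2}+b_1\|\psi-\psi'\|_{L^2}.
\]
\end{lem}

\begin{proof}
Write $\Sigma_1=\E\phi\phi^T$, $\Sigma_2=\E\psi\psi^T$, $\epsilon_1=\|\phi-\phi'\|_{L^2}$, $\epsilon_2=\|\psi-\psi'\|_{L^2}$, and
\[
\Delta_1=\E[(\phi-\phi')\phi'^T\mid\Pi],\qquad\Delta_2=\E[(\psi-\psi')\psi'^T\mid\Pi].
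\]
Since $\phi'$ is independent of $\Pi$, we have $\E[\phi\phi'^T\mid\Pi]=\Sigma_1+\Delta_1$, and likewise for $\psi$. Conditional independence gives, with the Frobenius inner product,
\[
\E\big[\langle\phi,\psi\rangle\langle\phi',\psi'\rangle\mid\Pi\big]=\langle\Sigma_1+\Delta_1,\Sigma_2+\Delta_2\rangle .
\]
Both $\langle\phi,\psi\rangle$ and $\langle\phi',\psi'\rangle$ have unconditional second moment $\langle\Sigma_1,\Sigma_2\rangle$. Hence
\begin{equation}\label{eq:identity}
\E\big(\langle\phi,\psi\rangle-\langle\phi',\psi'\rangle\big)^2
=-2\E\langle\Delta_1,\Sigma_2\rangle-2\E\langle\Sigma_1,\Delta_2\rangle-2\E\langle\Delta_1,\Delta_2\rangle .
\end{equation}
Because $\phi$ and $\phi'$ have the same law,
\[
-2\E\langle\Delta_1,\Sigma_2\rangle=\E\big[(\phi-\phi')^T\Sigma_2(\phi-\phi')\big]\le b_2^2\epsilon_1^2 .
\]
In the same way, the second term in \eqref{eq:identity} is at most $b_1^2\epsilon_2^2$. For a unit vector $z$ and an index $j$, the Cauchy--Schwarz inequality and the independence of $\phi'$ from $\Pi$ give
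\[
(\Delta_1z)_j^2\le\E[(\phi_j-\phi_j')^2\mid\Pi]\;\E\langle z,\phi'\rangle^2\le b_1^2\,\E[(\phi_j-\phi'_j)^2\mid\Pi].
\]
Maximizing over $z$ for each $j$ and summing, we get $\E\|\Delta_1\|_{\mathrm F}^2\le b_1^2\epsilon_1^2$. Similarly $\E\|\Delta_2\|_{\mathrm F}^2\le b_2^2\epsilon_2^2$. The last term in \eqref{eq:identity} is thus at most $2b_1b_2\epsilon_1\epsilon_2$, and the three bounds add up to $(b_2\epsilon_1+b_1\epsilon_2)^2$.
\end{proof}

We now prove the theorem with the coupling of Lemma \ref{lem:coupling}. A prime indicates that a quantity is computed from $Y'$.

\emph{Step 1: Matrix estimates.}
Let $T$ be the symmetric matrix with off-diagonal entries $t_e$ and zero diagonal. A symmetric matrix with zero diagonal and independent centered entries above it, of variance $1/N$ and with $L^r$ norms $O(N^{-1/2})$ for every $r$, has norm at most $3$ except with probability $O(N^{-c})$ for every $c$ \cite[Theorem 2.9]{BK}. We apply this to a multiple of $T$, and use $\|T\|\le\|T\|_{\mathrm F}$ on the exceptional event, to get $\E\|T\|^r\le C_r$. If $T_E$ is obtained by keeping only the entries in a set $E$ of positions, then $T_E=\E[T\mid Y_E]$. By Jensen's inequality,
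\begin{equation}\label{eq:norm}
\E\|T_E\|^r\le C_r\qquad(r\ge1).
\end{equation}
Next, \eqref{eq:moments} gives $\E(t_e-t_e')^4\le CN^{-2}\p(Y_e\ne Y'_e)^{1/2}$. By Lemma \ref{lem:coupling}(c) and concavity,
\begin{equation}\label{eq:Frob}
\E\|T-T'\|_{\mathrm F}^4\le4n\sum_e\E(t_e-t_e')^4\le CN^2(B/N^2)^{1/4}.
\end{equation}

\emph{Step 2: Reduction to inner products.}
Classify the non-local $k$-cycles by the smallest $a$ such that the cycle meets $E_a$. Fix $a$, call the edges in $E_a$ type $1$ and those in $E_{a+1}\cup\dots\cup E_K$ type $2$, and let $T^{(1)},T^{(2)}$ be the corresponding parts of $T$. A cycle of class $a$ consists of $2m\ge2$ arcs of alternating types. There are $2m$ ways to traverse it beginning with a whole arc of type $1$. Each traversal gives a word $c\in\{1,2\}^k$ of edge types, with $c_1=1$ and $c_k=2$, and the word determines $m=m(c)$. The total weight of class $a$ is therefore $\sum_cX_c/(2m(c))$, where
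\[
X_c=\sum_{j_0,\dots,j_{k-1}\text{ distinct}}\ \prod_{\ell=1}^kT^{(c_\ell)}_{j_{\ell-1}j_\ell},\qquad j_k=j_0 .
\]

Color the vertices by a uniformly random map $\chi:\{1,\dots,N\}\to\mathbb Z/k\mathbb Z$, and let $P_\ell$ be the coordinate projection onto the vertices of color $\ell$. The event that $\chi(j_\ell)=\ell$ for all $\ell$ has probability $k^{-k}$ if $j_0,\dots,j_{k-1}$ are distinct, and probability $0$ otherwise. Hence
\[
X_c=k^k\,\E_\chi X_{c,\chi},\qquad X_{c,\chi}=\Tr\prod_{\ell=1}^k\big(P_{\ell-1}T^{(c_\ell)}P_\ell\big).
\]
By Minkowski's inequality, it suffices to prove, uniformly in $a$, $c$, and $\chi$, that
\begin{equation}\label{eq:goal}
\|X_{c,\chi}-X'_{c,\chi}\|_{L^2}\le C_k(B/N^2)^{1/16}.
\end{equation}
Multiply the factors along each arc to write $X_{c,\chi}=\Tr(W_1W_2\cdots W_{2m})$. This equals $\langle\phi,\psi\rangle$ for the vectors indexed by $\bi=(i_0,\dots,i_{2m-1})\in\{1,\dots,N\}^{2m}$ with
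\[
\phi_{\bi}=\prod_{r\text{ odd}}W_r(i_{r-1},i_r),\qquad\psi_{\bi}=\prod_{r\text{ even}}W_r(i_{r-1},i_r),\qquad i_{2m}=i_0 .
\]
Here $\phi$ depends only on the entries of machine $a$, and $\psi$ only on those of later machines. By Lemma \ref{lem:coupling}(a) and (b), the independence conditions of Lemma \ref{lem:product} hold.

\emph{Step 3: Estimates for $\phi$ and $\psi$.}
Let $k_1$ be the number of letters $1$ in $c$. The odd arcs have $k_1-m$ interior vertices. So $\phi_{\bi}$ is a sum of at most $N^{k_1-m}$ monomials, each a product of the weights of $k_1$ distinct edges. The color of a vertex fixes its place in the sequence $j_0,\dots,j_{k-1}$. Thus the edge set of a monomial determines both $\bi$ and the interior vertices, and all these monomials are orthogonal. It follows that $\E\phi\phi^T$ is diagonal, with entries at most
\[
N^{k_1-m}(\E t_e^2)^{k_1}\le C_kN^{-m}.
\]
The same holds for $\psi$, so we may take $b_1=b_2=C_kN^{-m/2}$.

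Let $\Theta=\max(1,\|T^{(1)}\|,\|T'^{(1)}\|)$. If the odd arc $r$ has length $l$, then
\[
\|W_r\|_{\mathrm F},\ \|W'_r\|_{\mathrm F}\le\sqrt N\,\Theta^{l},\qquad\|W_r-W_r'\|_{\mathrm F}\le l\,\Theta^{l-1}\|T-T'\|_{\mathrm F}.
\]
Since $\phi=W_1\otimes W_3\otimes\dots\otimes W_{2m-1}$, replacing one factor at a time gives
\[
|\phi-\phi'|\le kN^{(m-1)/2}\,\Theta^k\,\|T-T'\|_{\mathrm F}.
\]
By \eqref{eq:norm}, \eqref{eq:Frob}, and the Cauchy--Schwarz inequality, $\|\phi-\phi'\|_{L^2}\le C_kN^{m/2}(B/N^2)^{1/16}$. The same bound holds for $\psi$. Lemma \ref{lem:product} now yields \eqref{eq:goal}, and summing over the at most $K$ classes proves the theorem.\qed

\section{Conclusion and Future Works}\label{sec:conclusion}

We determined the optimal error of weak detection with subquadratic communication, or with a subquadratic product of passes and memory, for a subcritical Rademacher spike in regular symmetric noise. The cycles held by a single machine are as informative as before, and those shared between machines are of no use. Whenever the shared cycles carry a non-vanishing part of the variance $V_*$, approaching the error of the LR test takes order $N^2$ bits. This is the cost of sending the whole matrix at constant precision.

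Several questions remain. We do not know the optimal error with $bN^2$ bits for a fixed $b>0$. Our proof uses the Gaussian limit of the log LR, so it does not cover sparse priors under which an exhaustive search detects the spike below the PCA threshold. It also requires that each entry have one owner. The case where every machine holds complete rows of the symmetric matrix is open, as is that of streams whose order changes between passes.

\appendix
\section{Computation of the likelihood ratio}\label{app}

We prove the expansion \eqref{eq:LR} for an arbitrary partition. For one machine such expansions are known \cite{ALR,BM,CLL}. The argument combines the high-temperature expansion of \cite{ALR} with a second moment comparison of the kind used by Janson \cite{Janson}.

Under Assumption \ref{assump}, each $g^{(j)}/g$ grows at most polynomially. So $g^{(j)}$ is integrable and $\int g^{(j)}=0$ for $j\ge1$, and the same holds for $g_d$. In particular, the weights of $1$-cycles and $2$-cycles are centered. The weight \eqref{eq:te} is an odd function of $Y_e$, and
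\begin{equation}\label{eq:t_expand}
t_e=\tanh\Big(\frac12\int_{-\delta}^{\delta}h(Y_e+y)\,\dd y\Big)=\delta h(Y_e)+O\big(\delta^3(1+|Y_e|)^C\big).
\end{equation}
This proves \eqref{eq:moments} with $\beta=\omega F$. For cycles of bounded length, we thus have $\|t(\gamma)\|_{L^r}\le C_rN^{-|\gamma|/2}$. The weights of two distinct cycles are orthogonal, since some position is used by only one of them.

\begin{lem}\label{lem:CLT}
Fix $D$. Let $S=\sum_{|\gamma|\le D}c_\gamma t(\gamma)$, where the coefficients are deterministic and uniformly bounded, and let $v=\E S^2$. Then for every fixed $r$,
\[
\E S^r=\E(\sqrt v\zeta)^r+O(N^{-1/2}).
\]
Hence finitely many such sums are jointly asymptotically Gaussian along any subsequence on which their covariances converge. If only cycles of length at least $3$ occur, condition \eqref{eq:moments} suffices.
\end{lem}

\begin{proof}
Consider a list $\gamma_1,\dots,\gamma_r$ of total length $k$. By H\"older's inequality, $\E\prod_jt(\gamma_j)=O(N^{-k/2})$. The expectation vanishes unless every position used by one member of the list is used by another member. In that case every vertex lies in at least two members, so there are at most $k/2$ vertices. Lists with fewer than $k/2$ vertices contribute $O(N^{-1/2})$ in total.

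If there are exactly $k/2$ vertices, each lies in exactly two members. These two use the same positions at that vertex, and by connectedness they are the same cycle. The list then consists of pairs of equal cycles, with different pairs vertex-disjoint. Each pairing of $\{1,\dots,r\}$ contributes $v^{r/2}+O(N^{-1})$, which gives the Gaussian moment. Joint convergence follows from the Cram\'er--Wold theorem.
\end{proof}

\begin{lem}\label{lem:LR}
Suppose that Assumption \ref{assump} holds and $\beta<1$. For any partition $\cE$,
\[
L_\cE\approx\exp\big(S_{\cE,D}-v_{\cE,D}/2\big),\qquad v_{\cE,D}\approx V(\cE).
\]
For the partition with one part, $L_\cE=L$ and $V(\cE)\to V_*$.
\end{lem}

\begin{proof}
Let $\nu=\E t_e^2$, and fix $\beta'\in(\beta,1)$, so that $N\nu\le\beta'$ for large $N$. There are at most $N^k/(2k)$ cycles of length $k\ge3$. Hence those longer than $D$ have total variance at most $\epsilon_D=\sum_{k>D}\beta'^k/(2k)$, which tends to $0$. The number of local $k$-cycles is $\frac1{2k}\sum_a\Tr A_a^k+O(N^{k-1})$, since the complete graph has $O(N^{k-1})$ closed walks of length $k$ with a repeated vertex. The $1$-cycles and $2$-cycles have total variance $V_0+o(1)$. This proves $v_{\cE,D}\approx V(\cE)$.

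For an off-diagonal $e=(i,j)$ and signs $\sigma_i,\sigma_j$, we have
\[
\frac{g(Y_e-\delta\sigma_i\sigma_j)}{g(Y_e)}=a_e(1+t_e\sigma_i\sigma_j),\qquad a_e=\frac{g(Y_e-\delta)+g(Y_e+\delta)}{2g(Y_e)} .
\]
Average over the signs separately for each machine. We obtain $L_\cE=\Lambda Z$, where
\[
\Lambda=\prod_i\frac{g_d(Y_{ii}-\delta/\sqrt{w_2})}{g_d(Y_{ii})}\prod_{e}a_e,\qquad Z=\sum_\Gamma\prod_{e\in\Gamma}t_e .
\]
The sum is over the simple graphs $\Gamma$ such that every $\Gamma\cap E_a$ has only even degrees. These are exactly the edge-disjoint unions of local cycles of length at least $3$.

We treat $\Lambda$ first. With $y=Y_e$,
\[
\log a_e=\frac{\log g(y-\delta)+\log g(y+\delta)}2-\log g(y)+\log\cosh\Big(\frac12\int_{-\delta}^\delta h(y+z)\,\dd z\Big).
\]
This is even in $\delta$, and its derivatives in $\delta$ grow at most polynomially in $y$, uniformly for $|\delta|\le1$. Taylor's theorem gives
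\[
\log a_e=\frac{\delta^2}2\frac{g''}{g}(y)+\delta^4\Big(\frac{g^{(4)}}{24g}-\frac{(g'')^2}{8g^2}\Big)(y)+O\big(\delta^6(1+|y|)^C\big).
\]
Similarly, with $y=Y_{ii}$, the logarithm of a diagonal factor is $\delta h_d(y)/\sqrt{w_2}-\delta^2h_d'(y)/(2w_2)+O(\delta^3(1+|y|)^C)$. We have $\E h_d'(Y_{ii})=F_d$, so the law of large numbers yields
\begin{equation}\label{eq:Lambda}
\log\Lambda-\sum_{|\gamma|\le2}t(\gamma)\to-\frac{V_0}2\quad\text{in probability}.
\end{equation}

It remains to treat $Z$. Let $S$ be the total weight of the local cycles with $3\le|\gamma|\le D$, and let $v=\E S^2$. Fix a decomposition of each $\Gamma$ into local cycles. Distinct graphs give distinct sets of cycles, so
\begin{equation}\label{eq:Z2}
\E Z^2=\sum_\Gamma\nu^{|\Gamma|}\le\prod_{\gamma\text{ local},\ |\gamma|\ge3}(1+\nu^{|\gamma|})\le e^{v+\epsilon_D},
\end{equation}
where $|\Gamma|$ is the number of edges.

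Next expand $\E[ZS^r]$ as a sum over $\Gamma$ and $\gamma_1,\dots,\gamma_r$. A term vanishes unless $\Gamma\subset\bigcup_j\gamma_j$, so $\Gamma$ has bounded size. Apply the count in the proof of Lemma \ref{lem:CLT} to the list formed by the $\gamma_j$ and the cycles of $\Gamma$. Up to $O(N^{-1/2})$, only lists made of vertex-disjoint pairs of equal cycles contribute. Two cycles of $\Gamma$ cannot form a pair, as they are edge-disjoint. Thus each $\gamma_j$ occurs once or twice among $\gamma_1,\dots,\gamma_r$, and $\Gamma$ is the union of those that occur once. Each partition of $\{1,\dots,r\}$ into $b$ blocks of size one or two contributes $v^b+o(1)$. With $\xi=\sqrt v\zeta$, we conclude that
\[
\E[ZS^r]=\E(v+\xi)^r+o(1)=\E[e^{\xi-v/2}\xi^r]+o(1).
\]
Together with \eqref{eq:Z2} and Lemma \ref{lem:CLT}, this shows that for every polynomial $q$,
\[
\E(Z-q(S))^2\le e^v(e^{\epsilon_D}-1)+\E\big(e^{\xi-v/2}-q(\xi)\big)^2+o(1).
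\]
Pass to a subsequence on which $v$ converges. The second term on the right can be made arbitrarily small by the choice of $q$. By Lemma \ref{lem:CLT}, $e^{S-v/2}-q(S)$ has the same limiting law as $e^{\xi-v/2}-q(\xi)$. Since $v$ is bounded uniformly in $D$, it follows that
\[
\limsup_{N\to\infty}\E\min\big(1,|Z-e^{S-v/2}|\big)\le C\sqrt{\epsilon_D}.
\]
Thus $Z\approx e^{S-v/2}$. All factors are tight, uniformly in $D$, so multiplying by $\Lambda$ and using \eqref{eq:Lambda} completes the proof.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{ALR} M. Aizenman, J. L. Lebowitz, and D. Ruelle. Some rigorous results on the Sherrington--Kirkpatrick spin glass model. \emph{Comm. Math. Phys.} 112, 1987.
\bibitem{AMS} N. Alon, Y. Matias, and M. Szegedy. The space complexity of approximating the frequency moments. \emph{J. Comput. System Sci.} 58, 1999.
\bibitem{AYZ} N. Alon, R. Yuster, and U. Zwick. Color-coding. \emph{J. ACM} 42, 1995.
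\bibitem{AGZ} G. W. Anderson, A. Guionnet, and O. Zeitouni. \emph{An Introduction to Random Matrices}. Cambridge University Press, 2010.
\bibitem{AKSY} S. Assadi, G. Kol, R. R. Saxena, and H. Yu. Multi-pass graph streaming lower bounds for cycle counting, MAX-CUT, matching size, and other problems. arXiv:2009.03038.
\bibitem{BY} Z. D. Bai and J. Yao. On the convergence of the spectral empirical process of Wigner matrices. \emph{Bernoulli} 11, 2005.
\bibitem{BBP} J. Baik, G. Ben Arous, and S. P\'ech\'e. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Ann. Probab.} 33, 2005.
\bibitem{BM} D. Banerjee and Z. Ma. Optimal hypothesis testing for stochastic block models with growing degrees. arXiv:1705.05305.
\bibitem{BK} F. Benaych-Georges and A. Knowles. Lectures on the local semicircle law for Wigner matrices. arXiv:1601.04055.
\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
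\bibitem{CR} A. Chakrabarti and O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. \emph{SIAM J. Comput.} 41, 2012.
\bibitem{CHL1} H. Choo, Y. Han, and J. O. Lee. Universality of the fluctuations of the free energy in generalized Sherrington--Kirkpatrick models and the log likelihood ratio in spiked Wigner models. arXiv:2605.07050.
\bibitem{CHL2} H. Choo, Y. Han, and J. O. Lee. Optimal weak detection in non-Gaussian spiked random matrix models via joint linear spectral and entrywise statistics. arXiv:2612.27413.
\bibitem{CLL} H. W. Chung, J. Lee, and J. O. Lee. Asymptotic normality of log likelihood ratio and fundamental limit of the weak detection for spiked Wigner matrices. arXiv:2203.00821.
\bibitem{CL} H. W. Chung and J. O. Lee. Weak detection in the spiked Wigner model. \emph{IEEE Trans. Inform. Theory} 68, 2022. arXiv:1809.10827.
\bibitem{DH} R. Dudeja and D. Hsu. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. arXiv:2204.07526.
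\bibitem{EKJ} A. El Alaoui, F. Krzakala, and M. I. Jordan. Fundamental limits of detection in the spiked Wigner model. \emph{Ann. Statist.} 48, 2020.
\bibitem{FP} D. F\'eral and S. P\'ech\'e. The largest eigenvalue of rank one deformation of large Wigner matrices. \emph{Comm. Math. Phys.} 272, 2007.
\bibitem{GHPS} S. Garg, J. Hastings, C. Pabbaraju, and V. Sharan. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770.
\bibitem{HLPS} U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz. Communication complexity of estimating correlations. \emph{Proc. STOC}, 2019.
\bibitem{Janson} S. Janson. Random regular graphs: asymptotic distributions and contiguity. \emph{Combin. Probab. Comput.} 4, 1995.
\bibitem{Marton} K. Marton. A simple proof of the blowing-up lemma. \emph{IEEE Trans. Inform. Theory} 32, 1986.
\bibitem{MW} A. Moitra and A. S. Wein. Precise error rates for computationally efficient testing. \emph{Ann. Statist.} 53, 2025.
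\bibitem{NW} A. Nagda and A. S. Wein. From weak to strong testing in Gaussian models. arXiv:2609.36050.
\bibitem{PWBM} A. Perry, A. S. Wein, A. S. Bandeira, and A. Moitra. Optimality and sub-optimality of PCA I: Spiked random matrix models. \emph{Ann. Statist.} 46, 2018.
\bibitem{RWYZ} C. Rashtchian, D. P. Woodruff, P. Ye, and H. Zhu. Average-case communication complexity of statistical problems. arXiv:2107.01335.
\bibitem{Sherstov} A. A. Sherstov. The communication complexity of gap Hamming distance. \emph{Theory Comput.} 8, 2012.
\bibitem{SER} M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. \emph{Proc. STOC}, 2018.
\bibitem{Vidick} T. Vidick. A concentration inequality for the overlap of a vector on a large set, with application to the communication complexity of the Gap-Hamming-Distance problem. \emph{Chicago J. Theoret. Comput. Sci.}, 2012.
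\end{thebibliography}

\end{document}
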